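# The Regularization of Adversarial Training at Unlimited Capacity: Sharp Rates for Confidence and Accuracy on Smooth Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is observed to narrow the generalization gap of a neural network while making it less confident and less accurate. We determine how good a regularizer it is when it is the only one, that is, when the network nearly minimizes the adversarial cross-entropy among all continuous predictors. We allow any number of classes and any attack norm. The $m$ examples lie in $[0,1]^k$, with a Lipschitz input density and $\beta$-Hölder class probabilities, all bounded away from zero. Let $0<\beta\le2$ and $k\ge\max\{3,3\beta-1\}$. For every radius $\epsilon\gtrsim(\log m/m)^{1/k}$, we prove that with high probability the $L^1$ error of the predicted probabilities and the excess standard error are $O(\epsilon^{\beta/(\beta+1)})$. This is sharp in the worst case for $\epsilon\le1$. The best rate that any radius guarantees for all solutions is $(\log m/m)^{\beta/((\beta+1)k)}$, up to constants, whereas the minimax rate is $m^{-\beta/(2\beta+k)}$. For twice differentiable class probabilities, adversarial training thus replaces $k+4$ by $3k$ in the exponent.

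## 1. Introduction

Adversarial training (Madry et al., 2018) builds adversarial robustness (AR) into a neural network (NN) by minimizing the worst loss in a ball of radius $\epsilon$ around each example. It usually lowers the accuracy on natural examples (Tsipras et al., 2019). Wen, Li and Jia (2020) explained this as a side effect of regularization. In their experiments, a larger radius narrowed the gap between training and test loss, pulled margins towards zero, and raised the test error. Added capacity did not repair the damage. They concluded that AR shrinks the hypothesis space improperly, and conjectured that the network cannot tell adversarial noise from differences between classes.

Every regularizer adds bias when it is strong enough, so lower accuracy at a large radius does not make AR improper. The test is whether *some* radius balances bias and variance as well as other methods do. We apply this test to networks of unlimited capacity, so that all regularization comes from AR. As in the experiments of Wen et al., the loss is the multi-class cross-entropy and the attack may be $l_\infty$.

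**Key results.** Suppose that the data lie in a $k$-dimensional cube, with a Lipschitz density and $\beta$-Hölder class probabilities bounded away from zero. Let $\beta\le2$ and $k\ge\max\{3,3\beta-1\}$. Then AR alone is enough to learn. For $(\log m/m)^{1/k}\lesssim\epsilon\le1$, its worst-case cost in both confidence and accuracy is of order $\epsilon^{\beta/(\beta+1)}$. Its best guaranteed rate is $(\log m/m)^{\beta/((\beta+1)k)}$, which is polynomially slower than that of local polynomial regression.

**Implications.** In this setting the reduction of the hypothesis space is provably improper, and we know by how much. The hard distributions are those whose class differences the adversary can imitate, which is an input-space form of the conjecture above. We make no claim about hidden layers, singular values, or the ability of gradient descent to reach a minimizer.

### 1.1. AR starts to regularize only at radii that already erase class differences

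*A small radius leaves the predictor undetermined.* The objective sees only the balls around the training examples. Unless $m\epsilon^k\gtrsim\log m$, they miss too much of the input space, and the network is arbitrary on the rest.

*A larger radius erases weak class differences.* Let the class probabilities oscillate with wavelength $r$ and amplitude $r^\beta$. The adversary can make all classes identical by moving each example a distance of order $r^{\beta+1}$, far less than one wavelength. The best response is then a constant prediction. So differences of amplitude $\epsilon^{\beta/(\beta+1)}$ are lost. Smoothing at bandwidth $\epsilon$ would lose only $\epsilon^\beta$.

*Nothing worse happens.* This is the difficult direction when $\beta>1$. Near the smallest useful radius, comparing the sample with the population determines the loss only to precision $\epsilon$, and hence the predictor only to precision $\sqrt\epsilon$. For $\beta=2$ we need the loss to precision $\epsilon^{4/3}$. We obtain it by comparing the sample with a shuffled copy of itself, so that the unknown finite-sample contribution to the loss cancels.

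### 1.2. Outline and contributions

**Outline.** Section 2 fixes the setting and Section 3 states the upper bound. Section 4 treats the generalization gap, the erasure of class differences, and the best radius. Related works are in Appendix A and proofs are in Appendices B and C.

**Contributions.**

- Under the assumptions above, we bound the error of every solution of adversarial training, down to the radius at which the balls first cover the input space (Theorem 3.1).
- We prove matching lower bounds, including the logarithm. They hold for all $\beta>0$ and $k\ge3$ (Theorems 4.2 and 4.3).
- For two classes and a Poisson sample size, we bound the expected generalization gap of the smallest minimizer by a covering term alone, for every distribution (Theorem 4.1).

## 2. Preliminaries

Let $\mathcal X=[0,1]^k$ and let there be $K\ge2$ classes. A distribution $\mu$ has input density $\rho$ and class probabilities $\eta=(\eta_1,\dots,\eta_K)$, and we put $\lambda_y=\rho\eta_y$. The sample $S=\{(x_i,y_i)\}_{i\le m}$ is drawn i.i.d. from $\mu$. We write $P_mg$ for the sample mean of $g$ and $\mu(g)$ for its expectation.

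Fix any norm $\|\cdot\|$ on $\mathbb R^k$, and let
$$B_\epsilon(x)=\{x'\in\mathcal X:\|x'-x\|\le\epsilon\},\qquad \epsilon_m=(\log m/m)^{1/k}.$$
On $\mathbb R^K$, $|\cdot|$ is the $l_1$ norm. Integrals are Lebesgue integrals over $\mathcal X$, with $\|h\|_1=\int|h|$ and $\|h\|_2^2=\int|h|^2$. A *predictor* is a continuous map $p$ from $\mathcal X$ to the positive probability vectors, such as the softmax output of a NN.

**Definition 1 (Solution).** The adversarial training loss is
$$\mathcal L_S(p)=\frac1m\sum_{i=1}^m\ \max_{x\in B_\epsilon(x_i)}\big(-\log p_{y_i}(x)\big).$$
Let $\Delta_S(p)=\mathcal L_S(p)-\inf\mathcal L_S$, where the infimum is over all predictors. We call $p$ a *solution* if $\Delta_S(p)\le1/m$.

ReLU networks with one hidden layer are uniformly dense in the continuous functions (Leshno et al., 1993). So some of them are solutions.

**Definition 2 (Errors).** The *confidence error* of $p$ is $\|p-\eta\|_1$. With $\hat y(x)=\arg\max_yp_y(x)$, the *excess standard error* is
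$$\operatorname{Err}(p)=\int\rho\,\big(\max_y\eta_y-\eta_{\hat y}\big)\le\int\rho\,|p-\eta|.$$

**Definition 3 (Oscillation).** For a continuous $f:\mathcal X\to\mathbb R^K$, let
$$\omega_f(x)=\max_{x'\in B_{2\epsilon}(x)}|f(x')-f(x)|.$$

## 3. How far AR moves the predictions of a NN

**Assumption 3.1 (Smooth noisy data).** The density $\rho$ is $\Lambda$-Lipschitz and $1/\Lambda\le\rho\le\Lambda$. For each class, $\eta_y\ge1/\Lambda$ and the $\beta$-Hölder norm of $\eta_y$ is at most $\Lambda$.

For $1<\beta\le2$, this means that $\nabla\eta_y$ is bounded and $(\beta-1)$-Hölder. Unless stated otherwise, constants depend only on $k,K,\beta,\Lambda$ and the norm, and $m$ exceeds such a constant.

**Theorem 3.1.** *Let $0<\beta\le2$ and $k\ge\max\{3,3\beta-1\}$. There are constants $C_1,C$ such that the following holds for every $\mu$ satisfying Assumption 3.1 and every $\epsilon\ge C_1\epsilon_m$. With probability at least $1-m^{-2}$, every solution $p$ satisfies*
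$$\|p-\eta\|_1\le C\epsilon^{\beta/(\beta+1)},\qquad \operatorname{Err}(p)\le C\epsilon^{\beta/(\beta+1)}.$$

The proof is in Appendix B. The bound involves no width, depth or weight norm. For $k\ge5$ it covers every $\beta\le2$.

The following lemma shows where the error comes from: different training sets give nearly the same predictor.

**Lemma 3.1.** *In the setting of Theorem 3.1 with $\beta>1$, there is a set of samples, of probability at least $1-2m^{-4}$, with the following property. If $p$ and $p'$ are solutions for any two samples in the set, then $\|p-p'\|_1\le C\epsilon^{\beta/(\beta+1)}$.*

The residual $p-\eta$ is therefore close to a fixed function. To show that this function is small, we cut $\mathcal X$ into blocks and shift the sample cyclically inside each block. After a small correction the new sample has the original law, and the shifted residual is nearly optimal for it. By the lemma, the residual is nearly invariant under these shifts, so it is nearly constant on blocks. First-order optimality then makes the constants small.

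## 4. Studies on the regularization of adversarial robustness

The proofs for this section are in Appendix C.

### 4.1. AR controls the generalization gap for two classes

The bound of Wen et al. is a margin term plus a covering term of order $(m\epsilon^k)^{-1/2}$, and it assumes that the network is robust at every input. For one canonical minimizer, the covering term alone bounds the expected gap, with no such assumption.

In this subsection only, the labels are $0,1$ and the sample size is Poisson with mean $m$. Let $p_S:\mathcal X\to[0,1]$ be the pointwise smallest probability of class $1$ that minimizes the adversarial cross-entropy among all functions, continuous or not.

**Theorem 4.1.** *Let $\mu$ be any distribution on $\mathcal X\times\{0,1\}$, and partition $\mathcal X$ into $N$ measurable cells of diameter at most $\epsilon$. Let $l(p,y)\in[0,1]$ be nonincreasing in $p$ for $y=1$ and nondecreasing for $y=0$. Then*
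$$0\le\mathbb E\Big[\int l(p_S(x),y)\,d\mu-\frac1m\sum_i l(p_S(x_i),y_i)\Big]\le\sqrt{\frac N{2m}}.$$

This covers the error rate and the ramp loss. One can take $N=O(\epsilon^{-k})$ for $\epsilon\le1$, so the bound improves as AR grows.

### 4.2. AR erases the class differences that the adversary can imitate

**Theorem 4.2.** *Let $\beta>0$ and $k\ge3$. There are $\Lambda_0,C_0,c>0$, independent of $\Lambda$, with the following property. For $\Lambda\ge\Lambda_0$ and each $\epsilon\ge C_0\epsilon_m$, some $\mu$ satisfies Assumption 3.1 and, with probability at least $1-m^{-2}$, every solution $p$ has*
$$\|p-\pi\|_2^2\le C\,\frac{\log m}m,\qquad \operatorname{Err}(p)\ge c\,\min\{\epsilon,1\}^{\beta/(\beta+1)}.$$
*Here $\pi$ is the constant vector of class priors. The same holds for every predictor whose loss exceeds that of the best constant predictor by at most $1/m$.*

On this distribution the network reports nearly the same probabilities at almost all inputs. By the last sentence of the theorem, this happens at the optimum of every architecture that can represent constants. Changing the capacity does not help.

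### 4.3. No radius guarantees the minimax rate

**Theorem 4.3.** *Let $k\ge3$, let $\Lambda$ be sufficiently large, and put*
$$r_m=(\log m/m)^{\frac{\beta}{(\beta+1)k}}.$$

*(a) Suppose that $0<\beta\le2$, $k\ge3\beta-1$ and $\epsilon=C_1\epsilon_m$. For every $\mu$ satisfying Assumption 3.1, with probability at least $1-m^{-2}$, both errors of every solution are at most $Cr_m$.*

*(b) For every $\beta>0$ and every $\epsilon>0$, there is a $\mu$ satisfying Assumption 3.1 such that, with probability at least $1-m^{-2}$, some ReLU network is a solution and has both errors at least $cr_m$.*

Local polynomial regression achieves the minimax rate $m^{-\beta/(2\beta+k)}$ for both errors (Stone, 1982; Yang, 1999). This is polynomially faster whenever $k\ge3$. For $\beta=2$ and $k\ge5$, guaranteeing error $\alpha$ takes order $\alpha^{-3k/2}\log(1/\alpha)$ examples with adversarial training, whereas order $\alpha^{-(k+4)/2}$ suffice.

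Part (b) holds for every solution when $\epsilon\ge C_0\epsilon_m$. For smaller radii it concerns some solution. An optimizer might select a better one, but its preference would be a second regularizer. These are worst-case results without a margin condition, and we do not prove that the lower bound is attained for $\beta>\min\{2,(k+1)/3\}$.

## Appendices

## A. Related works

**Adversarial training at unlimited capacity.** Bungert, García Trillos and Murray (2023) wrote binary adversarial training as a nonlocal total variation penalty. Morris and Murray (2024) and Morris, Murray and Stinson (2026) bounded the Hausdorff distance of its minimizers from the Bayes classifier. The latter work includes finite samples, for two classes, the 0-1 loss and a nondegenerate boundary. It obtains distance $O(\sqrt\epsilon)$ from about $\epsilon^{-3k/2}$ examples, and $O(\epsilon)$ for regular boundaries from slightly more than $\epsilon^{-2k}$. It names $\epsilon^{-k}\log(1/\epsilon)$ as the sample size one would hope for. Theorem 3.1 works at that sample size, for any number of classes and without nondegeneracy. Its loss and error measure differ from theirs, so neither result contains the other. Kim and Kwon (2026) prove central limit theorems for adversarial training.

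**Generalization and minimax rates.** The bound of Wen et al. builds on Xu and Mannor (2012). Theorem 4.1 uses stability instead (Bousquet and Elisseeff, 2002), applied to the conflict-graph program of Bhagoji et al. (2021). Zhang, Peng and Yang (2026) give minimax rates for the *adversarial* classification risk. The exponent $2\beta/(1+\beta)$ appears for adversarial regression in arXiv:2612.32116, where the network width is tuned to the sample size and so also regularizes.

**Sources of the techniques.** Lemma B.2 combines the total variation view with the usual argument of Wasserstein robust optimization (Mohajerin Esfahani and Kuhn, 2018). It settles $\beta\le1$, which is the easy case. Theorem 4.2 uses the transport lower bound of Bhagoji, Cullina and Mittal (2019), Pydi and Jog (2020), and García Trillos, Jacobs and Kim (2023). Lemma 3.1 follows the idea of deducing concentration of an estimator from concentration of optimal values (Chatterjee, 2014); see also Kur, Putterman and Rakhlin (2023). Using stationarity with convexity is familiar from stochastic homogenization (Armstrong and Smart, 2016). The main new step is the shuffle of Lemma B.4.

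## B. Proof of Theorem 3.1

### B.1. Transport and concentration

We use two published results.

**Theorem B.1** (García Trillos and Slepčev, 2015, Theorem 1.1). *Let $k\ge3$ and let $\nu$ have a density between $1/b$ and $b$ on $\mathcal X$. For each $\alpha>0$, with probability at least $1-Cn^{-\alpha}$, some map pushes $\nu$ to the empirical measure of $n$ independent draws and moves points by at most $C(\log n/n)^{1/k}$. Here $C$ depends on $\alpha,b,k$ and the norm.*

**Theorem B.2** (Talagrand, 1996, Theorem 1.4, in Bernstein form). *Let $z_i$ be independent and $Z=\sup_f\sum_if(z_i)$, over a countable class bounded by $b$. Put $v=\mathbb E\sup_f\sum_if(z_i)^2$. Then $|Z-\mathbb EZ|\le C(\sqrt{vu}+bu)$ with probability at least $1-Ce^{-u}$, where $C$ is absolute.*

Apply Theorem B.1 to each class, and Hoeffding's inequality to the class sizes. If $C_1\ge1$ is large, then with probability at least $1-m^{-4}$ there are maps $\tau_y$ and numbers $w_y$ such that, for every $g$,
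$$P_mg=\sum_yw_y\int g(\tau_yx,y)\,\lambda_y(x)\,dx,\qquad\|\tau_yx-x\|\le\epsilon/2,\qquad|w_y-1|\le\epsilon.\tag{1}$$
We call such a sample *regular*. Note that
$$B_{\epsilon/2}(x)\subset B_\epsilon(\tau_yx)\subset B_{2\epsilon}(x).\tag{2}$$

### B.2. Proof

We may assume that $\epsilon$ is below a small constant, since $\|p-\eta\|_1\le2$. By Definition 2, it suffices to bound the confidence error. Put
$$R=\epsilon^{1/(\beta+1)},\qquad t=R^\beta=\epsilon/R.$$
Then $\epsilon\le t$ and $(\log m)/m\le\epsilon^3\le t^2$. We write $q_p(x,y)=\min_{B_\epsilon(x)}p_y$, so that $\mathcal L_S(p)=-P_m\log q_p$.

**Lemma B.1.** *There is a constant $s_0\in(0,1/\Lambda]$ with the following property. For every regular sample and every solution $p$, there is a solution $\tilde p$ with all entries at least $s_0$, with $\mathcal L_S(\tilde p)\le\mathcal L_S(p)$ and $\|p-\tilde p\|_1\le C/m$.*

*Proof.* For a continuous $g\ge0$, write $g^a(x)=\max_{B_a(x)}g$. If $g^{2\epsilon}(x)=g(x')$, then $g^{\epsilon/2}\ge g(x')$ on $B_{\epsilon/2}(x')$. Hence $g^{2\epsilon}(x)\le C\epsilon^{-k}\int_{B_{3\epsilon}(x)}g^{\epsilon/2}$, and $\int g^{2\epsilon}\le C\int g^{\epsilon/2}$. By (1) and (2), for each class $y$,
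$$c\int g^{\epsilon/2}\le\frac1m\sum_{i:\,y_i=y}g^\epsilon(x_i)\le C\int g^{\epsilon/2}.$$

For $s>0$, let $g_y=(s-p_y)_+$ and $\tilde p_y=(p_y+g_y)/(1+\sum_jg_j)$. Since $\log(s/q)\ge1-q/s$, the loss of example $i$ changes by at most $-g_{y_i}^\epsilon(x_i)/s+\sum_jg_j^\epsilon(x_i)$. Therefore
$$\mathcal L_S(\tilde p)\le\mathcal L_S(p)-(c/s-C)\sum_y\int g_y^{\epsilon/2}.$$
Fix $s\le1/\Lambda$ with $c/s-C\ge1$. As $p$ is a solution, $\sum_y\int g_y\le1/m$. The claims follow with $s_0=s/(1+Ks)$. ∎

Let $H=-\sum_y\int\lambda_y\log\eta_y$ and $\mathcal E(p)=\|p-\eta\|_2^2+\int\omega_p$.

**Lemma B.2.** *For a regular sample and a predictor $p\ge s_0$,*
$$c\,\mathcal E(p)-C\epsilon\le\mathcal L_S(p)-H\le C\,\mathcal E(p)+C\epsilon.$$

*Proof.* Use (1). The loss is bounded, so replacing $w_y$ by $1$ costs $O(\epsilon)$. The unperturbed population loss is $H+\int\rho\,\mathrm{KL}(\eta\|p)$, and $\mathrm{KL}(\eta\|p)$ is comparable to $|p-\eta|^2$. By (2), the perturbation adds at most $C\int\omega_p$ and at least $c\int o$, where
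$$o(x)=\sum_y\Big(p_y(x)-\min_{B_{\epsilon/2}(x)}p_y\Big).$$

It remains to show that $\int\omega_p\le C\int o$. The entries of $p$ sum to one, so $|p(x')-p(x)|\le2o(x)$ for $x'\in B_{\epsilon/2}(x)$. Join $x$ to any point of $B_{2\epsilon}(x)$ by eight equal steps. For a step from $u$ to $u'$, we have $|p(u)-p(u')|\le4o(w)$ for all $w\in B_{\epsilon/4}(u)$. Averaging over $w$ gives $\omega_p(x)\le C\epsilon^{-k}\int_{B_{3\epsilon}(x)}o$. Now integrate in $x$. ∎

**Proof of Theorem 3.1 for $\beta\le1$.** Extend $\eta$ by nearest-point projection onto $\mathcal X$, and mollify it at scale $R$. The resulting predictor has $\mathcal E\le C(R^{2\beta}+\epsilon R^{\beta-1})\le Ct^2$. Also $\epsilon\le t^2$. By Lemma B.2, every solution $p\ge s_0$ has $\|p-\eta\|_2^2\le Ct^2$. Lemma B.1 extends the $L^1$ bound to all solutions. ∎

From now on $1<\beta\le2$. We will use
$$t^2\le\epsilon,\qquad\epsilon R\le\epsilon R^{\beta-1}=t^2,\qquad\epsilon^{3/2}\le t^2,\qquad t^{k+4}\ge\epsilon^{k+1}\ge\epsilon/m.\tag{3}$$
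The last chain is where $k\ge3\beta-1$ enters.

Since $\mathcal E(\eta)\le C\epsilon$, Lemma B.2 gives a constant $A$ such that the deterministic class
$$\mathcal F=\{p\ge s_0:\ \mathcal E(p)\le A\epsilon\}$$
contains every solution $p\ge s_0$ of every regular sample. By Lemma B.1, it suffices to consider solutions in $\mathcal F$.

**Lemma B.3.** *For a regular sample and any predictors $p,p'$,*
$$\|p-p'\|_1\le C\sqrt{\Delta_S(p)+\Delta_S(p')}+C\int(\omega_p+\omega_{p'}).$$

*Proof.* We have $q_{(p+p')/2}\ge(q_p+q_{p'})/2$, and $-\log$ has second derivative at least $1$ on $(0,1]$. The loss of $(p+p')/2$ is at least the infimum, so
$$P_m(q_p-q_{p'})^2\le4\big(\Delta_S(p)+\Delta_S(p')\big).$$
By (2), $|p_y(x)-q_p(\tau_yx,y)|\le\omega_p(x)$, and likewise for $p'$. Conclude with (1) and Cauchy–Schwarz. ∎

We now center the loss. Put
$$d_p(x,y)=q_p(x,y)-\eta_y(x),\qquad a_p(x,y)=-\log\Big(1+\frac{d_p(x,y)}{\eta_y(x)}\Big),\qquad J_S(p)=P_ma_p.$$
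The difference $J_S-\mathcal L_S$ does not depend on $p$. For $p\in\mathcal F$, let $M=|p-\eta|+\omega_p+\epsilon$. Then
$$|d_p(x,y)|+|d_p(\tau_yx,y)|\le CM(x),\qquad\int M^2\le C\epsilon.\tag{4}$$

**Proof of Lemma 3.1.** Divide $\mathcal X$ into equal cubes of side between $t/2$ and $t$. Let $\Psi$ be the set of maps $\psi:\mathcal X\to\{-1,0,1\}^K$ that are constant on each cube, so that $\log|\Psi|\le Ct^{-k}$. Define
$$V_S(\psi)=\inf_{p\in\mathcal F}\Big\{J_S(p)-t\int\langle\psi,p-\eta\rangle\Big\}.$$
The class $\mathcal F$ is separable in the uniform norm, so a countable subclass gives the same infimum.

The functions $a_p-t\int\langle\psi,p-\eta\rangle$ are uniformly bounded. On a regular sample, their mean squares are at most $C\epsilon$ by (1) and (4). So Theorem B.2 applies to $-mV_S(\psi)$ with $v\le Cm\epsilon$. Take $u=\log|\Psi|+5\log m$. By (3) and $(\log m)/m\le\epsilon^3$, we have $\sqrt{\epsilon u/m}+u/m\le Ct^2$. Thus, with probability at least $1-2m^{-4}$, the sample is regular and
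$$|V_S(\psi)-\mathbb EV_S(\psi)|\le Ct^2\quad\text{for all }\psi\in\Psi.\tag{5}$$
Call such a sample *typical*. For it, $V_S(0)$ is the infimum of $J_S$ over all predictors, by Lemma B.1.

Let $p\in\mathcal F$ be a solution for a typical $S$. For any $p''\in\mathcal F$, Lemma B.3 gives
$$\Delta_S(p'')-t\|p''-p\|_1\ge\Delta_S(p'')-Ct\sqrt{\Delta_S(p'')}-Ct^2\ge-Ct^2.$$
This bounds $V_S(\psi)$ from below, and $p$ itself bounds it from above. Hence
$$V_S(\psi)=V_S(0)-t\int\langle\psi,p-\eta\rangle+O(t^2).$$
By (5), $\int\langle\psi,p-\eta\rangle$ is within $Ct$ of a deterministic number. So two solutions $p,p'\in\mathcal F$ for two typical samples satisfy $\int\langle\psi,p-p'\rangle\le Ct$ for all $\psi\in\Psi$. This says that $\|\Pi p-\Pi p'\|_1\le Ct$, where $\Pi$ averages over the cubes.

Finally, for a vector $w$ of length $O(t)$, split the segment from $x$ to $x+w$ into $O(t/\epsilon)$ steps of length at most $2\epsilon$. This gives $\int|p(x+w)-p(x)|\,dx\le C(t/\epsilon)\int\omega_p\le Ct$, over those $x$ with $x,x+w\in\mathcal X$. Therefore $\|p-\Pi p\|_1\le Ct$, and likewise for $p'$. ∎

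**The shuffle.** Draw $u,v$ independently and uniformly from $[0,R)^k$. The *blocks* are the cubes $u+R(j+[0,1)^k)$, $j\in\mathbb Z^k$, that are contained in $\mathcal X$. Let $\sigma$ translate each block cyclically by $v$, modulo $R$ in each coordinate, and fix the rest of $\mathcal X$. It is a measure-preserving bijection that moves points by $O(R)$.

The *walls* are the hyperplanes on which some coordinate, say the $i$th, lies in $u_i+R\mathbb Z$ or in $u_i-v_i+R\mathbb Z$. They cut $\mathcal X$ into boxes, and $\sigma$ is a translation on each box. Let $D$ be the set of points within $5\epsilon$ of a wall. Its volume is at most $C\epsilon/R=Ct$, and each fixed point lies in $D$ with probability at most $Ct$.

The functions $\lambda_y$ are Lipschitz and bounded below. So if $\zeta$ is a large constant times $R$, then
$$\theta(x,y)=(1-\zeta)\frac{\lambda_y(\sigma x)}{\lambda_y(x)}\in[1-CR,\,1].$$
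Form a sample $S'$ by treating the examples of $S$ independently. With probability $\theta(x_i,y_i)$, move the example to $(\sigma x_i,y_i)$. Otherwise, replace it by a fresh draw from $\mu$. The moved examples contribute $(1-\zeta)\mu$ to the law of a new example, and the fresh ones contribute $\zeta\mu$. Hence $S'$ is again an i.i.d. sample from $\mu$.

Given $p\in\mathcal F$, put $h=p-\eta$. Let $\chi:\mathcal X\to[0,1]$ be continuous, equal to $0$ within $2\epsilon$ of the walls and to $1$ beyond $3\epsilon$. Define
$$p^\sigma=\eta+(\chi h)\circ\sigma^{-1}.$$
This map is continuous and its entries sum to one. They are at least $s_0-CR\ge s_0/2$, so $p^\sigma$ is a predictor.

**Lemma B.4.** *Let $S$ be regular and $p\in\mathcal F$, and put $e=t^2+\int_DM$. Then*
$$\int\omega_{p^\sigma}\le C(\epsilon+e),\qquad\mathbb E\big[J_{S'}(p^\sigma)\mid S,\sigma\big]\le J_S(p)+Ce.$$

*Proof. Step 1: moving one ball.* If $\chi(x')\ne0$, then $\sigma$ translates $B_{2\epsilon}(x')$ onto $B_{2\epsilon}(\sigma x')$. It follows that, for all $x$ and all $s\le2\epsilon$,
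$$\max_{B_s(\sigma x)}|p^\sigma-\eta|\le\max_{B_s(x)}|h|.\tag{6}$$
Thus $\omega_{p^\sigma}(\sigma x)\le CM(x)$ everywhere. Outside $D$ we have $\chi=1$ on $B_{2\epsilon}(x)$, so $\omega_{p^\sigma}(\sigma x)\le\omega_p(x)+C\epsilon$. This proves the first claim.

Suppose that $x$ is farther than $4\epsilon$ from the walls, and let $w=\sigma x-x$. For $x'\in B_\epsilon(x)$,
$$p^\sigma(x'+w)=p(x')+\eta(x'+w)-\eta(x')=p(x')+\eta(\sigma x)-\eta(x)+O(\epsilon R^{\beta-1}),$$
because $\nabla\eta$ is $(\beta-1)$-Hölder. Hence $d_{p^\sigma}(\sigma x,y)=d_p(x,y)+O(t^2)$. Define
$$b(x,y)=-\log\Big(1+\frac{d_p(x,y)}{\eta_y(\sigma x)}\Big).$$
Consider the difference $a_{p^\sigma}(\sigma z,y)-b(z,y)$ at $z=x$ and at $z=\tau_yx$. It is $O(t^2)$ if $x\notin D$, and $O(M(x))$ if $x\in D$, by (4) and (6). So its absolute value has integral $O(e)$ and, by (1), sample mean $O(e)$.

*Step 2: the fresh examples.* The function $\theta$ is Lipschitz on each box, $|1-\theta|\le CR$, and $\mu(1-\theta)=\zeta$. By (1),
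$$P_m(1-\theta)=\zeta+O(\epsilon+R\operatorname{vol}D)=\zeta+O(\epsilon).$$
By (4) and (6), $|\mu(a_{p^\sigma})|\le C\int M\le C\sqrt\epsilon$. Using Step 1 and $\epsilon^{3/2}\le t^2$, we get
$$\mathbb E\big[J_{S'}(p^\sigma)\mid S,\sigma\big]-J_S(p)=P_mg+\zeta\sum_y\int\lambda_y(\sigma x)\,b(x,y)\,dx+O(e),\tag{7}$$
where $g=\theta b-a_p$.

*Step 3: replacing $P_mg$ by $\mu(g)$.* Write $g(x,y)=G(x,y,d_p(x,y))$, where $G(x,y,0)=0$ and
$$\partial_sG(x,y,s)=\frac1{\eta_y(x)+s}-\frac{\theta(x,y)}{\eta_y(\sigma x)+s}.$$
In the relevant range of $s$, the denominators are bounded below. So $|\partial_sG|\le CR$, and on each box $G$ is Lipschitz in $x$ with constant $C|s|$. Also $|d_p(\tau_yx,y)-d_p(x,y)|\le2\omega_p(x)+C\epsilon$. For $x\notin D$, the points $x$ and $\tau_yx$ share a box, and so
$$|g(\tau_yx,y)-g(x,y)|\le CR\big(\omega_p(x)+\epsilon\big)+C\epsilon M(x).$$
For $x\in D$ the difference is $O(M(x))$. By (1), (3) and (4),
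$$P_mg=\mu(g)+O\Big(R\epsilon+\epsilon^{3/2}+\int_DM\Big)=\mu(g)+O(e).$$

*Step 4: cancellation.* Since $\theta\lambda_y=(1-\zeta)\lambda_y\circ\sigma$, the right side of (7) is now
$$\sum_y\int\big[\lambda_y(\sigma x)\,b(x,y)-\lambda_y(x)\,a_p(x,y)\big]dx+O(e).$$
Write $-n\log(1+s/n)=-s+s^2\kappa(n,s)$, where $\kappa$ is bounded and Lipschitz in the relevant range. Apply this with $s=d_p(x,y)$, once for $n=\eta_y(\sigma x)$ and once for $n=\eta_y(x)$. The sum becomes
$$-\int\big(\rho(\sigma x)-\rho(x)\big)\sum_yd_p(x,y)\,dx+O\Big(R\int M^2\Big).$$
Both $p$ and $\eta$ sum to one, so $\sum_yd_p(x,y)=\sum_y(q_p(x,y)-p_y(x))=O(\omega_p(x))$. The whole expression is therefore $O(R\epsilon)$, which is $O(t^2)$ by (3). ∎

**Lemma B.5.** *Let $p\in\mathcal F$ be a solution for a regular sample, and fix the blocks. Let $\bar h$ be the average of $h=p-\eta$ on each block, and zero outside the blocks. Then $\|\bar h\|_1\le Ct$.*

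*Proof.* For a continuous $\phi:\mathcal X\to[-1,1]^K$, define a predictor by $\tilde p_y\propto p_ye^{-t\phi_y}$. Then
$$-\log\tilde p_y=-\log p_y+t(\phi_y-\langle p,\phi\rangle)+O(t^2).$$
Bound the maximum of a sum by the sum of the maxima, and use (1) and (2). This gives
$$-\frac1m\le\mathcal L_S(\tilde p)-\mathcal L_S(p)\le-t\int\rho\,\langle h,\phi\rangle+Ct\Big(\int\omega_\phi+\epsilon\Big)+Ct^2.$$

On a block with center $x_0$, let $\phi$ be $\operatorname{sign}(\bar h)/(\Lambda\rho(x_0))$ times a cutoff that rises from $0$ on the boundary to $1$ at depth $\epsilon$. Outside the blocks let $\phi=0$. Then $\int\omega_\phi\le C\epsilon/R=Ct$, so $\int\rho\langle h,\phi\rangle\le Ct$. On the other hand,
$$\int\rho\,\langle h,\phi\rangle\ge\|\bar h\|_1/\Lambda-CR\|h\|_1-Ct.$$
Finally, $R\|h\|_1\le CR\sqrt\epsilon\le Ct$ by (3). ∎

**Proof of Theorem 3.1 for $\beta>1$.** By Markov's inequality, with probability at least $1-m^{-2}$ the sample $S$ is typical and
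$$\mathbb P(S'\text{ is not typical}\mid S)\le1/m.$$
This event does not refer to any predictor. Fix such an $S$ and any solution $p\in\mathcal F$. Expectations below are over $\sigma$ and $S'$.

We have $\mathbb Ee\le t^2+Ct\int M\le C(t^2+t\|h\|_1)$. If $S'$ is typical, then (5) with $\psi=0$ gives $\inf J_{S'}\ge J_S(p)-Ct^2$. Both $J_{S'}(p^\sigma)$ and $J_S(p)$ are bounded, so Lemma B.4 yields
$$\mathbb E\big[\Delta_{S'}(p^\sigma)\,\mathbf 1\{S'\text{ typical}\}\big]\le C(t^2+t\|h\|_1).$$

For a typical $S'$, take one of its solutions $p'\in\mathcal F$. Lemma 3.1 bounds $\|p-p'\|_1$, and Lemma B.3 bounds $\|p'-p^\sigma\|_1$. Together,
$$\|p-p^\sigma\|_1\le C\big(t+e+\sqrt{\Delta_{S'}(p^\sigma)}\big).$$
The function $p^\sigma-\eta$ differs from $h\circ\sigma^{-1}$ by at most $e$ in $L^1$. By Jensen's inequality,
$$\mathbb E\|h-h\circ\sigma^{-1}\|_1\le C\big(t+\sqrt{t\|h\|_1}\big).$$

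On each block, the average of $h\circ\sigma^{-1}$ over $v$ is $\bar h$. So for some offset $u$, the same bound holds for the integral of $|h-\bar h|$ over the blocks. The part of $\mathcal X$ outside the blocks has volume $O(R)$, so it contributes at most $C\sqrt{R\epsilon}\le Ct$ to $\|h\|_1$. With Lemma B.5,
$$\|h\|_1\le C\big(t+\sqrt{t\|h\|_1}\big).$$
Hence $\|h\|_1\le Ct$. ∎

## C. Proofs for Section 4

**Proof of Theorem 4.1.** For a function $p$, let $v_i$ be its infimum on the $i$th ball if $y_i=1$, and its supremum if $y_i=0$. Up to the factor $1/m$, the loss is
$$F(v)=-\sum_{y_i=1}\log v_i-\sum_{y_j=0}\log(1-v_j).$$
The constraints are $v_i\le v_j$ whenever a positive ball $i$ meets a negative ball $j$. The function $F$ is strictly convex, so it has a unique minimizer $v$. The smallest function that attains it is
$$p_S(x)=\max\{v_i:\ y_i=1,\ x\in B_\epsilon(x_i)\},\qquad\max\emptyset=0.$$

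Add a positive example $z$. Let $v'$ be the new optimal values of the old examples, and let $s$ be the value of $z$. We claim that
$$v\le v'\le v\vee s.\tag{8}$$
The vector $v\wedge v'$ is feasible for the old problem, and $(v\vee v',s)$ is feasible for the new one. Since $F(v\wedge v')+F(v\vee v')=F(v)+F(v')$, uniqueness gives $v\le v'$.

Next put $w=v'\wedge(v\vee s)$ and $\tilde w=(v\wedge s)+(v'-s)_+$. Then $(w,s)$ is feasible for the new problem and $\tilde w$ for the old one. Both vectors lie between $v$ and $v'$, and $w+\tilde w=v+v'$. By convexity in each coordinate, $F(w)+F(\tilde w)\le F(v)+F(v')$. Uniqueness gives $w=v'$, which proves (8).

For a cell $Q$, let $U_{Q,1}(S)$ be the largest value of a positive example in $Q$, or $0$ if there is none. Let $U_{Q,0}(S)$ be the smallest value of a negative example in $Q$, or $1$ if there is none. Then $U_{Q,1}\le p_S\le U_{Q,0}$ on $Q$. For $z=(x,1)$ with $x\in Q$, (8) shows that $U_{Q,1}$ does not decrease and that
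$$p_S(x)\le p_{S+z}(x)\le p_S(x)\vee U_{Q,1}(S+z).$$
For $z=(x,0)$, the mirror image of (8) shows that $U_{Q,0}$ does not increase and that $p_S(x)\wedge U_{Q,0}(S+z)\le p_{S+z}(x)\le p_S(x)$. In both cases,
$$0\le l(p_S(x),y)-l(p_{S+z}(x),y)\le l(U_{Q,y}(S),y)-l(U_{Q,y}(S+z),y).$$

By the Mecke formula for Poisson processes, the expected gap is the mean of the middle term over $S$ and an independent $z\sim\mu$. Condition on $z\in Q\times\{y\}$, a set of mass $\mu_{Q,y}$. The law of $S+z$ then has density $n_{Q,y}/(m\mu_{Q,y})$ with respect to that of $S$, where $n_{Q,y}$ counts the examples in this set. So the two laws are at total variation distance at most $1/(2\sqrt{m\mu_{Q,y}})$. The gap is therefore at most
$$\sum_{Q,y}\frac{\sqrt{\mu_{Q,y}}}{2\sqrt m}\le\sqrt{\frac N{2m}}.\qquad∎$$

**Proof of Theorem 4.2.** Let $r$ be the largest reciprocal of a positive integer with $r^{\beta+1}\le\epsilon$. Put $a=c_0r^\beta$, with $c_0$ small, and write $x^{(1)}$ for the first coordinate of $x$. Take $\rho\equiv1$ and
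$$\eta_1=\tfrac1K+f,\qquad\eta_2=\tfrac1K-f,\qquad\eta_y=\tfrac1K\ \ (y>2),\qquad f(x)=a\big(1+4\cos(2\pi x^{(1)}/r)\big).$$
Assumption 3.1 holds for $\Lambda\ge\Lambda_0$. The class priors are $(\frac1K+a,\frac1K-a,\frac1K,\dots)$.

In each class, the distribution function of $x^{(1)}$ is within $Car$ of the uniform one. Its inverse therefore transports the uniform measure on $\mathcal X$ to the law of that class, moving points by at most $\epsilon/2$ if $c_0$ is small. The class densities lie in $[1/2,2]$. So Theorem B.1 gives a further transport to the examples of the class that moves points by at most $\epsilon/2$, once $\epsilon\ge C_0\epsilon_m$. Here $C_0$ does not depend on $\Lambda$.

The composition $\Phi_y$ pushes the uniform measure to the empirical law of class $y$, and $x\in B_\epsilon(\Phi_yx)$. Let $\hat\pi$ be the vector of class frequencies. For every predictor $p$,
$$\mathcal L_S(p)\ge-\sum_y\hat\pi_y\int\log p_y=\mathcal L_S(\hat\pi)+\int\mathrm{KL}(\hat\pi\,\|\,p(x))\,dx.$$
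If $\mathcal L_S(p)\le\mathcal L_S(\hat\pi)+1/m$, then Pinsker's and Hoeffding's inequalities give $\|p-\pi\|_2^2\le C\log m/m$. All of this holds with probability at least $1-m^{-2}$.

Since $a\ge c\epsilon_m$ and $k\ge3$, we have $\log m/m=o(a^2)$. So $p$ predicts class $1$ outside a set of volume $o(1)$. On the set where the cosine is at most $-1/2$, which has volume $1/3$, we have $\eta_2-\eta_1\ge2a$. Hence $\operatorname{Err}(p)\ge a/2$. ∎

**Proof of Theorem 4.3.** Part (a) is Theorem 3.1. In part (b), it suffices to bound $\operatorname{Err}$ from below. For $\epsilon\ge C_0\epsilon_m$, this is Theorem 4.2.

Let $\epsilon<C_0\epsilon_m$. Take constant class probabilities with $\eta_1=\frac3{2K}$, $\eta_2=\frac1{2K}$ and the rest $\frac1K$. Take an admissible $\rho$ that equals $1/\Lambda$ on $\{x^{(1)}\le1/2\}$. A point with $x^{(1)}\le1/4$ lies in no training ball with probability at least
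$$(1-C'\epsilon^k/\Lambda)^m\ge m^{-C''/\Lambda},$$
where $C',C''$ do not depend on $\Lambda$. For large $\Lambda$, the expected uncovered volume is therefore at least $2r_m$.

Changing one example changes this volume by $O(\log m/m)$. By McDiarmid's inequality, it is at least $r_m$ with probability at least $1-m^{-2}$.

Take a predictor with $\Delta_S\le1/(2m)$. Modify it continuously outside the training balls so that it gives class $2$ probability at least $3/4$ on a compact set of volume $r_m/2$. Its loss is unchanged. A sufficiently close uniform approximation of its logits by a ReLU network is then a solution with $\operatorname{Err}\ge r_m/(2K\Lambda)$. ∎

## References

- Armstrong, S., and Smart, C. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.*
- Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
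- Bhagoji, A. N., Cullina, D., Sehwag, V., and Mittal, P. (2021). Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*.
- Bousquet, O., and Elisseeff, A. (2002). Stability and generalization. *JMLR*.
- Bungert, L., García Trillos, N., and Murray, R. (2023). The geometry of adversarial training in binary classification. arXiv:2111.13613.
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*
- García Trillos, N., Jacobs, M., and Kim, J. (2023). The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*.
- García Trillos, N., and Slepčev, D. (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*
- Kim, J., and Kwon, D. (2026). Statistical inference for adversarial training: central limit theorems via optimal transport. arXiv:2609.22240.
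- Kur, G., Putterman, E., and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Mohajerin Esfahani, P., and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*
- Morris, R., and Murray, R. (2024). Uniform convergence of adversarially robust classifiers. arXiv:2406.14682.
- Morris, R., Murray, R., and Stinson, K. (2026). On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.
- *On optimality of adversarial training for shallow ReLU networks in regression* (2026). arXiv:2612.32116.
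- Pydi, M. S., and Jog, V. (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*
- Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.*
- Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., and Madry, A. (2019). Robustness may be at odds with accuracy. *ICLR*.
- Wen, Y., Li, S., and Jia, K. (2020). Towards understanding the regularization of adversarial robustness on neural networks. *ICML*. arXiv:2011.07478.
- Xu, H., and Mannor, S. (2012). Robustness and generalization. *Machine Learning*.
- Yang, Y. (1999). Minimax nonparametric classification, Part I: Rates of convergence. *IEEE Trans. Inf. Theory*.
- Zhang, Y., Peng, J., and Yang, Y. (2026). Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.
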